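# Unconditional Time–Memory Lower Bounds for Leave-One-Out Analysis of Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Golub–Heath–Wahba formula recovers each leave-one-out prediction of ridge regression from the omitted observation and a small summary of the data. We prove that the support vector machine (SVM) has no such formula. Consider the Gaussian-kernel SVM with three predictors and any regularization parameter below an absolute constant. An algorithm that has $S$ bits of working memory and makes $T\ge n$ reads of the data needs $TS=\Omega(n^2)$ in the worst case to identify the leave-one-out errors, even if a small fixed fraction of its answers may be wrong. The bound uses no complexity hypothesis. When the regularization parameter and the absolute leave-one-out margins are at least inverse polynomial in $n$, refitting attains it up to logarithmic factors, whereas one fit takes nearly linear time and polylogarithmic memory. With the linear kernel, the bound extends to the logistic, squared hinge and other large-margin losses. It then also holds for independent samples from a constructed five-dimensional distribution, if the margins are required to inverse-polynomial accuracy. Without a memory limit, a polynomial improvement on quadratic time for sparse independent samples would give an exponential improvement on exhaustive search for circuit satisfiability.

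**KEYWORDS:** Cross-validation; Kernel learning; Support vector machines; Time–space tradeoffs

## 1. Introduction

The support vector machine and related large-margin classifiers are commonly tuned and assessed by cross-validation. Given data $(y_i,x_i)_{i=1}^n$ with $y_i=\pm1$ and $x_i\in\mathbb R^p$, such a classifier is

$$\hat f=\operatorname*{argmin}_{f\in\mathcal H_K}\Big[\frac1n\sum_{i=1}^nL(y_if(x_i))+\lambda\|f\|_{\mathcal H_K}^2\Big].\tag{1}$$

The SVM uses $L(u)=(1-u)_+$, and $C=1/(2n\lambda)$ is its cost parameter. We consider the linear kernel and the Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2)$. Other bandwidths amount to rescaling $x$. There is no intercept unless one is mentioned.

Let $\hat f^{[-i]}$ solve (1) with the $i$th summand removed, and let $\mu_i=y_i\hat f^{[-i]}(x_i)$ be the leave-one-out margin. Observation $i$ is a *leave-one-out error* if $\mu_i\le0$, and its *verdict* states whether it is one. The fraction of errors is denoted by $\widehat{\mathcal E}$.

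For ridge regression, Golub, Heath, and Wahba (1979) used the identity

$$y_i-\hat f^{[-i]}(x_i)=\frac{y_i-\hat f(x_i)}{1-h_{ii}},\qquad h_{ii}=x_i^\top(X^\top X+n\lambda I)^{-1}x_i .\tag{2}$$

Its right side involves only the $i$th observation and a summary of $O(p^2)$ numbers. One more scan of the data therefore replaces $n$ refits. For the Gaussian kernel on a bounded set of fixed dimension, truncating the feature expansion gives the same conclusion to high accuracy, with a summary of polylogarithmic size.

Wang and Zou (2022) raised the problem of extending (2) to kernel classifiers, with the aim of doing leave-one-out analysis at the cost of one fit. Their algorithm shares one stored $n\times n$ inverse among $n$ iterative refits; see also Zhang et al. (2026). Other exact methods follow a solution path (Cauwenberghs and Poggio 2001) or screen out easy observations (Okumura, Suzuki, and Takeuchi 2015). The known closed formulas are approximations in general (Wahba 1999; Vapnik and Chapelle 2000; Wang et al. 2018).

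In this article we show that no formula with a summary of $o(n)$ bits exists, even for the verdicts. Moreover, unrestricted access to the data does not rescue a small summary. With polylogarithmic memory, which suffices to fit the classifier in nearly linear time, leave-one-out analysis costs $n/\operatorname{polylog}n$ fits in the worst case.

The closest lower bounds that we know concern machine unlearning (Ghazi et al. 2023; Cherapanamjeri et al. 2025). They bound the size of a summary when the remaining data cannot be read again, and so do not bound running time. For testing linear separability in fixed dimension, the second paper in fact handles a single deletion with a very small summary. Backurs, Indyk, and Schmidt (2017) gave conditional lower bounds for one kernel fit in growing dimension.

Our counting argument is the method of Borodin and Cook (1982) and Beame (1991), which McKay and Williams (2019) applied to listing the values absent from an array. The new step is to show that leave-one-out analysis contains that problem.

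Section 2 gives two lemmas that control leave-one-out fits. Section 3 treats the Gaussian-kernel SVM. Section 4 treats other losses, independent samples and unlimited memory. All proofs are in the appendix.

## 2. Two Leave-One-Out Lemmas

The first lemma constructs data on which each deletion tests for the presence of one other observation.

**Lemma 1.** There are absolute constants $\lambda_0,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $0<\lambda\le\lambda_0$ and $m=2\lfloor n/16\rfloor$. Suppose that $\omega_1,\dots,\omega_m\in\mathbb R^{p-1}$ are unit vectors with $\langle\omega_i,\omega_j\rangle\le1-\Delta$ for $i\ne j$, where $0<\Delta\le1$. Then there are points $o_\pm,q_i,w_i$ $(i\le m)$ in the unit ball of $\mathbb R^p$, with $O(\log(np/(\lambda\Delta)))$-bit coordinates, for which the following holds. Form a data set from

- $2m$ *probes*, namely $(+1,q_i)$ and $(-1,q_i)$ for each $i$;
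- $2m$ *slots*, each holding either some *guard* $(+1,w_j)$ or the filler $(+1,o_+)$;
- $n-4m$ *anchors*, split as evenly as possible between $(+1,o_+)$ and $(-1,o_-)$.

For the Gaussian-kernel SVM, with or without an unpenalized intercept, the leave-one-out errors are exactly the $m$ negative probes and those positive probes $q_i$ for which no slot holds $w_i$. Every leave-one-out margin has absolute value at least $c_0\Delta\min(1,C)$.

No guard is a support vector of the full fit. Thus $\hat f$ is the same however the slots are filled.

For the second lemma, call a convex function $L\ge0$ a *large-margin loss* if, for some $\kappa>0$ and $B\ge1$,

$$L(u)\le L(0)-\kappa u+Bu^2\quad(|u|\le1/B),\qquad L(u)\le Bu^{-1/B}\quad(u\ge1).\tag{3}$$

The hinge, squared hinge, logistic, exponential and distance-weighted discrimination losses qualify, as does the smoothed hinge of Wang and Zou (2022). Each of them can be made to compute a projection onto a cone.

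**Lemma 2.** Let $L$ satisfy (3), and let $R\ge R_0(L)$ be a sufficiently large power of two. Put $\eta=R^{-10}$ and $M=\eta^{-\lceil2B+1\rceil}$. Choose a power of two $\tau$ with $\eta\le n\lambda/\tau^2<4\eta$, and put $\rho=\kappa\eta\tau^2/(2n\lambda)\in(\kappa/8,\kappa/2]$.

Consider (1) with the linear kernel, summed over at most $R$ observations. Suppose that each is either *heavy*, with $yx=\tau Ma$, or *light*, with $yx=\tau\eta g$, where $\|a\|,\|g\|\le R$. Suppose also that some $e$ with $\|e\|\le R$ has $\langle a,e\rangle\ge1$ for all heavy $a$. Let $\Pi$ be the projection of the sum of the light vectors $g$ onto

$$\mathcal K=\{u:\langle a,u\rangle\ge0\text{ for all heavy }a\}.$$

Write the fitted coefficient vector as $(\rho/\tau)\hat u$. Then $\|\hat u-\Pi\|\le1/R$, and every heavy observation has margin at least $L(0)/(2\kappa)$.

A light observation, whether it is in the training set or left out, has margin $\eta\rho\langle g,\hat u\rangle$.

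## 3. The Cost of Leave-One-Out Analysis for the Kernel SVM

### 3.1. Motivation

To cover methods that have not yet been invented, we charge only for reading and remembering. The data form a read-only array of $n$ records $(y_i,x_i)$.

An *algorithm with $T$ reads and $S$ bits* runs for $T$ steps and is always in one of $2^S$ states. At each step it chooses a record, reads it, changes state and may print output. These actions are arbitrary functions of the step number, the state, a random seed independent of the data and, once it is read, the record. Output cannot be read back. Each observation receives at most one answer, and answers may come in any order. The initial state may be an arbitrary function of the whole data set.

Every program with running time $T$ and $S$ bits of working memory is such an algorithm. So is every formula like (2): its summary is the initial state, and $T=n$. A *$P$-pass algorithm* is the special case that starts in a fixed state and scans the records in order $P$ times.

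**Lemma 3.** Let $m$ be even. Suppose that $N\ge2m$ slots hold independent uniform values in $\{1,\dots,m\}$, that each record depends on at most one slot, and that the rest of the input is fixed. Fix $I\subseteq\{1,\dots,m\}$. An algorithm with $T$ reads and $S$ bits declares, at most once for each $j\in I$, whether some slot holds $j$. The expected number of wrong or missing declarations is at least

$$|I|(1-1/m)^N-S\lceil2T/m\rceil .$$

### 3.2. The Lower Bounds

**Theorem 1.** Consider the Gaussian-kernel SVM, with or without an intercept, with $p=3$, $n\ge n_0$ and any $0<\lambda\le\lambda_0$. For every algorithm with $T$ reads and $S$ bits, there is a data set in the unit ball on which the expected number of wrong or missing verdicts is at least

$$\frac n{72}-S\Big(1+\frac{18T}n\Big).\tag{4}$$

This data set has $O(\log(n/\lambda))$-bit coordinates and satisfies $\min_i|\mu_i|\ge c_0\min(1,C)/n^2$. For some $p=O(\log n)$, the same holds with $\min_i|\mu_i|\ge c_0\min(1,C)/2$.

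Getting all but $n/144$ verdicts right thus requires $S(n+18T)\ge n^2/144$. In particular, every formula with a summary of $o(n)$ bits misjudges a fixed fraction of the observations in some data set. The last statement of the theorem shows that near ties are not the cause. When $C\ge1$, it rules out even approximating the margins to within a small absolute constant.

Often only the error rate is wanted. It can be estimated to within $\varepsilon$ by refitting for $O(\varepsilon^{-2})$ randomly chosen deletions. Algorithms that scan the data cannot do much better.

**Theorem 2.** There are absolute constants $c,\varepsilon_0>0$ such that, in either setting of Theorem 1 and for $0<\varepsilon\le\varepsilon_0$, the following holds. If a $P$-pass algorithm with $S$ bits estimates $\widehat{\mathcal E}$ to within $\varepsilon$ with probability at least $2/3$ on every data set with the stated bit length and margins, then

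$$PS\ge c\min(n,\varepsilon^{-2}).$$

The bound has therefore reached its full strength at the statistical accuracy $\varepsilon=n^{-1/2}$.

### 3.3. Refitting Attains the Bounds

**Proposition 1.** Let $L$ satisfy (3), grow at most polynomially, and be computable to any prescribed number of bits in polynomial time. Fix $c_1>0$. Suppose that $n^{-c_1}\le\lambda\le1$ and that coordinates have $O(\log n)$ bits. Let the kernel be linear, or Gaussian with predictors in the unit ball. There is a $Q$, polylogarithmic in $n$ for fixed $p$ and of size $n^{o(1)}$ for $p=O(\log n)$, such that:

(a) $\hat f$, or any one $\hat f^{[-i]}$, can be computed with $Q$ passes, $Q$ bits and running time $nQ$, with error at most $n^{-c_1}$ at every observation;

(b) any $k$ leave-one-out margins can be computed to this accuracy with $S\ge Q$ bits and $O(Q+kQ^2/S)$ passes.

On data with $\min_i|\mu_i|>n^{-c_1}$, part (b) gives exact verdicts. The hard data sets have this property when $\lambda\ge n^{-O(1)}$ and $c_1$ is large. Taking $k=n$ and $k=O(\min(n,\varepsilon^{-2}))$ shows that, for $p=3$ and $Q\le S\le n/144$, the read and pass counts in Theorems 1 and 2 are tight up to logarithmic factors.

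## 4. Other Losses and Random Samples

In this section the kernel is linear and $L$ is any large-margin loss. Constants may depend on $L$, and $n$ is sufficiently large.

### 4.1. General Large-Margin Losses

**Theorem 3.** Let $0<\lambda\le1$. The following hold on data with $O(\log(n/\lambda))$-bit coordinates and $\min_i|\mu_i|\ge n^{-O(1)}$.

(a) For $p=3$, the bound (4) and the bound of Theorem 2 remain valid.

(b) For $4\le p\le n/8$, every $P$-pass algorithm with $S$ bits that computes $\widehat{\mathcal E}$ exactly with probability at least $2/3$ has $PS=\Omega(np)$.

Smoothing the hinge therefore does not remove the obstruction. By (b), an exact method that makes few passes needs nearly enough memory to hold the entire design matrix.

### 4.2. Independent Samples

The constructions so far rely on exact cancellation between observations, which random sampling would destroy. A different construction handles independent samples. It concerns the numerical predictions, which are what (2) provides for ridge regression.

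**Theorem 4.** There are constants $c,c'>0$ with the following property. For each large $n$ and each $0<\lambda\le1$, there is a distribution on $\{\pm1\}\times\mathbb R^5$ with $O(\log(n/\lambda))$-bit coordinates such that, on $n$ independent draws, every algorithm with $T$ reads and $S$ bits fails to print $\mu_i$ to within $n^{-c'}$ for at least

$$cn-S(1+18T/n)$$

observations in expectation.

The exponent $c'$ is large, and we have not tried to reduce it. Under its assumptions, Proposition 1 again matches the bound up to logarithmic factors.

### 4.3. Unlimited Memory

Without a memory limit we prove a reduction rather than an unconditional bound. Records now list only their nonzero coordinates, and $p$ may be of order $n$.

**Theorem 5.** Let $\lambda=1/n$ and $0<\varepsilon\le1$. Suppose that a randomized algorithm runs in time $n^{2-\varepsilon}b^{O(1)}$ on $n$ records of $b$ bits. Suppose that, for every finitely supported distribution with at most four nonzero predictors per record, it decides whether $\widehat{\mathcal E}=0$ with probability at least $0.9$ over an independent sample and its own seed. Then satisfiability of Boolean circuits with $k$ inputs and $s\ge k$ gates of fan-in two can be decided in randomized time $2^{(1-\varepsilon/2)k}s^{O(1)}$.

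With probability at least $0.99$, the samples in the proof have zero training error, and any one verdict on them can be found in time $ns^{O(1)}$. We reduce from general circuits because the recent algorithms for bounded-width satisfiability are not known to give such a speedup even for clauses of unbounded width (Kundu et al. 2026).

## 5. Discussions

We have shown that the economy of the Golub–Heath–Wahba formula does not carry over to large-margin classifiers. The fitted SVM ignores observations beyond the margin, but different deletions can bring different ones of them into play. An exact method must either remember these observations or search for them repeatedly.

The hard data sets and distributions are constructed, so the results are compatible with approximate formulas working well on regular data. Theorems 1 to 4 give no information once the memory is comparable to the size of the data. In particular, they do not conflict with the timings of Wang and Zou (2022), whose method stores $n^2$ numbers. We have not settled whether $O(n^3)$ operations always suffice for a dense kernel matrix with unlimited memory.

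## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

The SVM minimizes $\frac12\|f\|^2+C\sum_j(1-y_jf(x_j))_+$, where an intercept is not penalized. By the Karush–Kuhn–Tucker (KKT) conditions, $f=b+\sum_j\alpha_jy_jK(x_j,\cdot)$ is a minimizer provided that

- $0\le\alpha_j\le C$, with $\alpha_j=C$ at margins below $1$ and $\alpha_j=0$ at margins above $1$;
- $b=0$ without an intercept, and $\sum_j\alpha_jy_j=0$ with one.

It is the only minimizer if some $\alpha_j\in(0,C)$. Indeed, strong convexity determines $f-b$, and complementary slackness determines $b$.

Let $t_0$ be a small absolute constant and let $t$ be the largest power of two not exceeding $t_0\min(1,C^{-1/2})$. Put $\nu=Ct^2$ and $\delta=\nu\Delta/8$. Then $t_0^2\min(1,C)/4<\nu\le t_0^2$. All implied constants below are absolute.

*Step 1: the response to a deletion.* Let $o_\pm=(0,\pm t)$ and $k_\pm=K(o_\pm,\cdot)$. Put $k_0=e^{-4t^2}$, $\bar k=(k_++k_-)/2$ and $\bar k_0=(1+k_0)/2$. Define

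$$f_0=\frac{k_+-k_-}{1-k_0},\qquad G(x,x')=K(x,x')-\frac{1-k_0}2f_0(x)f_0(x')-\frac{\bar k(x)\bar k(x')}{\bar k_0}.$$

With an intercept, replace the last fraction by $\bar k(x)+\bar k(x')-\bar k_0$. In both cases $f_0(o_\pm)=\pm1$ and $G(x,o_\pm)=0$ for every $x$.

The function $G(x,\cdot)$ is $K(x,\cdot)$ minus a combination of $k_\pm$, plus a constant in the intercept case. The coefficients of that combination are $(\bar k(x)/\bar k_0\pm f_0(x))/2$ without an intercept and $(1\pm f_0(x))/2$ with one. In the latter case the kernel coefficients of $G(x,\cdot)$ sum to zero, as do those of $f_0$.

Consider $x=t(\omega,u)$ and $x'=t(\omega',u')$, where $\omega,\omega'$ are unit vectors and $u,u'\in[0,2]$. Taylor expansion gives

$$f_0(x)=u+O(t^2),\qquad \bar k(x)=1-t^2(2+u^2)+O(t^4),\qquad \bar k_0=1-2t^2+O(t^4),$$

$$K(x,x')=1-t^2\big(2-2\langle\omega,\omega'\rangle+(u-u')^2\big)+O(t^4).$$

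Hence the coefficients above have absolute value at most $2$, and in both cases

$$G(x,x')=2t^2\langle\omega,\omega'\rangle+O(t^4).\tag{5}$$

Also, $f_0(x)$ depends only on $u$ and vanishes at $u=0$, while $G(x,x')-K(x,x')$ depends only on $(u,u')$.

*Step 2: the points.* Set $q_i=t(\omega_i,u_q)$ and $w_i=t(\omega_i,u_w)$. By (5) and the intermediate value theorem, we can choose $u_q\in[0,1/4]$ and then $u_w\in[1/2,2]$, independently of $i$, so that

$$f_0(q_i)-CG(q_i,q_i)=-\delta/2,\qquad f_0(w_i)-CG(q_i,w_i)=1-\delta.\tag{6}$$

It follows that $\nu\le f_0(q_i)\le3\nu$ and $f_0(w_i)\ge1+\nu$. For $j\ne i$,

$$C\{G(q_i,w_i)-G(q_i,w_j)\}=C\{K(q_i,w_i)-K(q_i,w_j)\}\ge Ce^{-4t^2}(1-e^{-2t^2\Delta})\ge8\delta.\tag{7}$$

*Step 3: the fits.* For a given $i$, define

$$f_1=f_0-CG(q_i,\cdot),\qquad f_2=f_1+\alpha G(w_i,\cdot),\qquad \alpha=\frac{1-f_1(w_i)}{G(w_i,w_i)} .$$

By (5) and (6), $\alpha=(C\Delta/16)(1+O(t^2))\in(0,C)$.

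Each of $f_0,f_1,f_2$ has absolute value at most $9\nu<1$ at the probes. Every probe in the training set therefore takes multiplier $C$, and complete pairs of probes cancel.

Each of the three functions has margin $1$ at the anchors. The total multiplier that it requires at either anchor location is within $4C$ of $1/(1-k_0)$, which lies in $[C/(4\nu),C/(2\nu)]$. Take $\lambda_0=t_0^2/32$. For large $n$ this total lies strictly between $0$ and $C(n/4-2)$. It can thus be spread over the anchors with all multipliers in $(0,C)$, even after one anchor is deleted. Fillers count as positive anchors.

Consequently $f_0$ is the full fit, and it remains the fit after deleting an anchor, a filler or a guard. These observations have $\mu\ge1$.

Deleting an observation cannot decrease the loss at that observation, as one sees by adding the optimality inequalities of the two fits. A negative probe has margin at most $-\nu$ under $f_0$, so its leave-one-out margin is at most $-\nu$.

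Now delete the positive probe at $q_i$. By (6) and (7), $f_1(w_j)\ge1+7\delta$ for $j\ne i$. If no slot holds $w_i$, then $f_1$ satisfies the KKT conditions and the leave-one-out margin is $-\delta/2$.

If some slot holds $w_i$, give one copy multiplier $\alpha$. We have $f_2(w_i)=1$. At any probe or guard with direction $\omega_j$, (5) gives

$$f_2-f_1=\delta\big(\langle\omega_i,\omega_j\rangle+O(t^2)\big).$$

So $f_2(w_j)\ge1+5\delta$ for $j\ne i$, and $f_2$ satisfies the KKT conditions. The leave-one-out margin is $f_2(q_i)\ge\delta/4$.

*Step 4: rounding.* Replace each $q_i$ and $w_i$ by a nearby dyadic point, the same for all its copies, and define $f_1,f_2,\alpha$ by the same formulas. The cancellations and the equalities required by the KKT conditions remain exact. The function values used above, and the multipliers divided by $C$, have derivatives in the points that are bounded by a polynomial in $n/\lambda$. With $O(\log(np/(\lambda\Delta)))$ bits they change by at most $\delta/8$. All required strict inequalities persist, and every $|\mu|$ is at least $\delta/8$. ∎

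### A.2. Proof of Lemma 2

Convexity and (3) give $L'(0)=-\kappa$. Hence $L(z)\ge L(0)-\kappa z$ for all $z$, and $L(0)>0$.

Let $g_*$ be the sum of the light vectors and $\psi(u)=\frac12\|u\|^2-\langle g_*,u\rangle$. Let $F(u)$ be $n$ times the objective at $(\rho/\tau)u$, less $L(0)$ for each light observation. The penalty contributes $\kappa\eta\rho\|u\|^2/2$, so

$$F(u)\ge\kappa\eta\rho\,\psi(u)+\sum_{\text{heavy}}L(M\rho\langle a,u\rangle).\tag{8}$$

Take $u^\circ=\Pi+\eta e$. The norms of $g_*$, $\Pi$ and $g_*-\Pi$ are at most $R^2$, so $\psi(u^\circ)\le\psi(\Pi)+2\eta R^3$. At $u^\circ$ the light margins are $O(\eta R^3)$ and the heavy margins are at least $\rho\eta^{-2B}$. By (3),

$$F(\hat u)\le F(u^\circ)\le\kappa\eta\rho\,\psi(\Pi)+O(\eta^2R^7).\tag{9}$$

Since $\psi(\Pi)\le0$ and $\psi\ge-R^4/2$, (8) and (9) bound the sum of the heavy losses at $\hat u$ by $O(\eta R^4)\le L(0)/2$. Every heavy margin is therefore at least $L(0)/(2\kappa)$.

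In particular $\hat u\in\mathcal K$, the set on which $\Pi$ minimizes $\psi$. Using (8) and (9) again,

$$\tfrac12\|\hat u-\Pi\|^2\le\psi(\hat u)-\psi(\Pi)=O(\eta R^7)=O(R^{-3}).\qquad∎$$

### A.3. Proof of Lemma 3

Fix the seed. Let $U$ be the set of values held by no slot, and write $\operatorname{gain}(J)=|J\cap U|-|J\setminus U|$. If $J\subseteq I$ is the set declared absent, then the number of wrong or missing declarations is at least $|I\cap U|-\operatorname{gain}(J)$.

Divide the steps into $\lceil2T/m\rceil$ blocks of at most $m/2$ reads. Fix a block and a state $\sigma$. Run the block from $\sigma$, whether or not the algorithm actually reaches that state, and let $J_\sigma$ be the set that it declares absent.

Given the records read in this run, $J_\sigma$ is fixed and at least $3m/2$ slots are still independent and uniform. Any set $A\subseteq J_\sigma$ thus lies in $U$ with conditional probability at most $(1-|A|/m)^{3m/2}\le3^{-|A|}$. Since

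$$2^{\operatorname{gain}(J_\sigma)}=2^{-|J_\sigma|}\sum_{A\subseteq J_\sigma}3^{|A|}\,1\{A\subseteq U\},$$

we obtain $E\,2^{\operatorname{gain}(J_\sigma)}\le1$. Jensen's inequality gives

$$E\max_\sigma\operatorname{gain}(J_\sigma)\le\log_2\sum_\sigma E\,2^{\operatorname{gain}(J_\sigma)}\le S .$$

No value is declared twice, so the actual gain is the sum of the gains of the blocks. Finally, $E|I\cap U|=|I|(1-1/m)^N$. ∎

### A.4. Proofs of Theorems 1 and 2

For $p=3$, take the $\omega_i$ equally spaced on the circle, so that $\Delta=8/m^2$ is admissible. For $p-1=\lceil16\log m\rceil$, Hoeffding's inequality and a union bound show that normalized random sign vectors give $\Delta=1/2$ with positive probability. We may assume that $n_0$ is large enough for $m\ge\max(16,n/9)$.

For Theorem 1, fill the $2m$ slots of Lemma 1 with independent uniform guards. A verdict on the positive probe $q_j$ is a declaration of whether some slot holds $w_j$. Since $(1-1/m)^{2m}\ge1/8$, Lemma 3 gives (4) on average over the slots, and hence for some data set.

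For Theorem 2 we follow the reduction of Indyk and Woodruff (2003) and use this theorem of Chakrabarti and Regev (2012). Two players holding $X,Y\subseteq\{1,\dots,k\}$ must exchange $\Omega(k)$ bits to distinguish $|X\triangle Y|\le k/2-\sqrt k$ from $|X\triangle Y|\ge k/2+\sqrt k$ with probability $2/3$, even with shared randomness.

Let $k=\min(m,\lfloor(40\varepsilon)^{-2}\rfloor)$, and assign disjoint groups of $\lfloor m/k\rfloor$ guards to the $k$ elements. Each player controls $m$ consecutive slots and fills them with the guards of their own elements, followed by fillers. By Lemma 1,

$$n\widehat{\mathcal E}=2m-\lfloor m/k\rfloor\,|X\cup Y| .$$

The players exchange $|X|$ and $|Y|$ and simulate the algorithm by passing its state, using $2PS+O(\log k)$ bits. They learn $|X\triangle Y|=2|X\cup Y|-|X|-|Y|$ to within $36\varepsilon k<\sqrt k$. Thus $PS=\Omega(k)$ when $\varepsilon_0$ is small and $n_0$ is large. ∎

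### A.5. Proof of Proposition 1

Every fit lies in the ball $\|f\|^2\le L(0)/\lambda$, on which all margins and the relevant Lipschitz constant of $L$ are $n^{O(1)}$. By strong convexity, it suffices to minimize the objective to a sufficiently small inverse-polynomial accuracy.

The Gaussian kernel has features $e^{-\|x\|^2}(2^{|r|}/r!)^{1/2}x^r$, indexed by multi-indices $r$. On the unit ball, those of degree above $D$ have total squared norm at most $\sum_{j>D}2^j/j!$. We may therefore drop them for some $D=O(\log n/\log\log n)$. This leaves $\binom{p+D}{D}$ features, which is polylogarithmic for fixed $p$ and $n^{o(1)}$ for $p=O(\log n)$. The linear kernel has $p$ features.

A convex function given by an approximate evaluation oracle can be minimized over a ball in oracle time polynomial in the dimension and in the bit lengths of the radius, the function values and the accuracy (Grötschel, Lovász, and Schrijver 1988, Theorem 4.3.13). One evaluation of the objective takes one pass. This proves (a). For (b), run $\lfloor S/Q\rfloor$ refits at a time and let them share their passes. ∎

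### A.6. Proof of Theorem 3

Let $d=p-3$ and $m=2\lfloor n/16\rfloor$. Apply Lemma 2 with $2n^9\le R<4n^9$ to the following observations.

- The light vectors are $g_i=(1,i,i^2,\beta_i)$ for $1\le i\le m$, where $\beta_i\in\{0,1\}^d$, together with $g_0=-\sum_{i\ge1}g_i$.
- Each of $2m$ slots holds two copies of a heavy vector $(1,j,j^2,\beta)$, with *tag* $j\in\{0,\dots,m\}$ and $\beta\in\{0,1\}^d$.
- There are two heavy copies of each of the last $d$ coordinate vectors.
- The remaining records, at least two, are heavy copies of the filler $(1,0,\dots,0)$.

Take $e=(1,0,0,1,\dots,1)$. Every heavy observation has a twin, so none is a leave-one-out error.

If some slot has tag $i\ge1$ and $\beta\le\beta_i$, then $g_i$ is a sum of heavy vectors. Its leave-one-out margin is then at least $\eta L(0)/(2\kappa M)$.

Otherwise, define $v=(i^2-1,-2i,1,\mathbf 1-\beta_i)$. Its inner product with $(1,j,j^2,\beta)$ is $(j-i)^2-1+\langle\mathbf 1-\beta_i,\beta\rangle$. So $v\in\mathcal K$ and $\langle g_i,v\rangle\le-1$. For $i=0$, the vector $v=e$ has these two properties.

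After $g_i$ is deleted, the light vectors sum to $-g_i$. The projection onto a cone satisfies $\langle\Pi,v\rangle\ge\langle-g_i,v\rangle\ge1$ and $\langle g_i,\Pi\rangle=-\|\Pi\|^2$. Since $\|v\|,\|g_i\|\le n^3$,

$$\langle g_i,\hat u\rangle\le-n^{-6}+n^3/R\le-n^{-6}/2 .$$

The errors are therefore exactly $g_0$ and those $g_i$ for which no slot has tag $i$ and $\beta\le\beta_i$.

For $d=0$, Section A.4 now applies, with the known part of the error count changed from $m$ to $1$. This proves (a).

For (b), give the light vectors to one player. The other fills $m$ slots with $(1,i,i^2,\beta_i')$, $1\le i\le m$, and the rest with fillers. Then $n\widehat{\mathcal E}=1$ exactly when the $md$-bit strings $(\mathbf 1-\beta_i)_i$ and $(\beta'_i)_i$ are disjoint. Deciding disjointness with probability $2/3$ requires $\Omega(md)$ bits of communication (Kalyanasundaram and Schnitger 1992). ∎

### A.7. A Projection That Evaluates a Network

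Theorems 4 and 5 use a variant of the simulation of circuits by linear programs (Dobkin, Lipton, and Reiss 1979).

A *network* has inputs $v$ and nodes $h$ with levels $d(h)\in\{1,\dots,D\}$. Node $h$ has a nonempty finite list of linear forms in the inputs and the nodes of lower level. Its value $X_h(v)$ is, recursively, the maximum of these forms. Let $W\ge\max(2,n)$ be a power of two that bounds the numbers of inputs and nodes and the $\ell_1$ norm of every form. Put

$$\zeta=W^{-4D-4},\qquad H=\zeta^{-D-1},\qquad R=H^2 .$$

Write $u=(v,z/H)$. Represent the form $\ell$ of node $h$ by the heavy vector $a$ with $\langle a,u\rangle=z_h-\ell(v,z)$. These vectors have norm at most $R$, and the choice $v=0$, $z_h=(2W)^{d(h)}$ supplies the vector $e$ of Lemma 2.

**Lemma 4.** Suppose that the light vectors sum to $(\gamma,-H\pi)$, where $\|\gamma\|\le W$ and $\zeta^{d(h)}\le\pi_h\le W\zeta^{d(h)}$. Then $\Pi=(v^*,X(v^*)/H)$, where $v^*$ minimizes

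$$\tfrac12\|v-\gamma\|^2+\langle\pi,X(v)\rangle+\|X(v)\|^2/(2H^2),\tag{10}$$

and $\|v^*-\gamma\|\le W^{-3}$.

*Proof.* Up to a constant, $\psi(v,z/H)$ is (10) with $z$ in place of $X(v)$. Let $(v,z/H)=\Pi$ and $X=X(v)$. Let $\sigma_d\ge0$ be the largest slack $z_h-\max_\ell\ell(v,z)$ at level $d$, and let $\sigma=\sum_d\sigma_d$.

By induction, $|z_h-X_h|\le W^{d-1}\sum_{j\le d}\sigma_j$ at level $d$. Moreover, $z_h-X_h$ differs from the slack of $h$ by at most $W^{d-1}\sum_{j<d}\sigma_j$. Hence

$$\langle\pi,z-X\rangle\ge\sum_j\sigma_j\Big(\zeta^j-W^{D+1}\sum_{d>j}\zeta^d\Big)\ge\zeta^D\sigma/2 .$$

Also $\|v\|\le\|(\gamma,H\pi)\|\le H$, so $\|X\|_1\le W^{D+1}H$ and

$$\frac{\|z\|^2-\|X\|^2}{2H^2}\ge\frac{\langle X,z-X\rangle}{H^2}\ge-\frac{W^{2D}\sigma}H\ge-\zeta^D\sigma/4 .$$

The point $(v,X/H)$ lies in $\mathcal K$, so optimality of $\Pi$ forces $\sigma=0$. This proves the first claim.

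For the second, compare (10) at $v^*$ and at $\gamma$. The map $X$ is $W^D$-Lipschitz in the maximum norm, so

$$\tfrac12\|v^*-\gamma\|^2\le W^{D+2}\zeta\|v^*-\gamma\|+W^{2D+4}/(2H^2).$$

Therefore $\|v^*-\gamma\|\le3W^{D+2}\zeta\le W^{-3}$. ∎

### A.8. Proof of Theorem 4

*The distribution.* Let $m=2\lfloor n/10\rfloor$, $J=\lceil n^{2/3}\rceil$, $D=2$ and $n^2\le W<2n^2$. The network has inputs $(v_0,v_1)$ and three nodes. For integers $|j|\le J$, the form

$$\varphi_j(v)=2jv_1-j^2v_0$$

belongs to node 1 if $j$ is even and to node 2 if $j$ is odd. Node 3, at level two, has possible forms

$$sm(z_2-z_1+v_0)-s^2v_0,\qquad 1\le s\le m .$$

Only forms that occur in the sample enter the network. Labels are uniform, and $yx$ is drawn as follows.

- With probability $1/4$ it is light, with $g=(1,\xi,-H\zeta,-H\zeta,-H\zeta^2)$ and $\xi$ uniform on $\frac18\mathbb Z\cap[-n,n]$.
- With probability $1/4$ it is heavy and represents $\varphi_j$ for a uniform $j$.
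- With probability $1/2$ it is heavy and represents a form of node 3 for a uniform $s$. Such a record is a *slot* holding $s$.

*A likely event.* Let $N+1$ be the number of light records and $\bar\theta=N^{-1}\sum_l\xi_l$. With probability tending to one, $0.24n\le N\le0.26n$, the number of slots lies in $[2m,3m]$, every $\varphi_j$ occurs, and $|\bar\theta|\le J/2$.

Deleting light record $i$ gives $\pi=N(\zeta,\zeta,\zeta^2)$ and $\gamma=N(1,\theta_i)$, where $\theta_i=\bar\theta-\xi_i/N$. Let $j$ be the even integer in $[\bar\theta+1/2,\bar\theta+5/2)$. Say that record $i$ *tests* $s$ if

$$s-3/8<m(\theta_i-j)<s-1/8 .$$

For $s=1,\dots,m$, these conditions place $\xi_i$ in disjoint subintervals of $[-n,-n/9]$. Each has length $N/(4m)>1/8$, so each contains a first grid point.

For any fixed $m$ grid points, the number that appear in the sample has mean at least $m/70$. By the bounded differences inequality, it is at least $m/100$ except with probability $e^{-\Omega(n)}$. Our grid points are determined by $(N,\sum_l\xi_l)$, which takes polynomially many values. By a union bound, at least $m/100$ values of $s$ are tested, with probability tending to one.

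None of these events involves the contents of the slots. Condition on everything except those contents, assume that the events hold, and choose one testing record for each tested $s$.

*The margin reveals whether $s$ occurs.* Let $i$ test $s$. For $v_0>0$ and $\theta=v_1/v_0$, we have $\varphi_{j'}(v)=v_0\{\theta^2-(\theta-j')^2\}$. Within distance $2W^{-3}$ of $\gamma$, it follows that $X_1=\varphi_j$ and $X_2=\varphi_{j+1}$.

In the same neighborhood $m(\theta-j)$ stays in $(s-1/2,s)$, and so

$$X_3(v)=\chi_r(v):=2rm(v_1-jv_0)-r^2v_0,$$

where $r$ is the slot value nearest to $m(\theta_i-j)$. We have $r=s$ exactly when some slot holds $s$.

Identify forms in $v$ with vectors in $\mathbb R^2$, and put $\phi=\zeta(\varphi_j+\varphi_{j+1})+\zeta^2\chi_r$. By Lemma 4, (10) is differentiable at $v^*$. Setting its gradient to zero gives $v^*=\gamma-N\phi+O(W^5/H^2)$. Also $\langle g_i,\Pi\rangle=\langle(1,\xi_i)-\phi,v^*\rangle$ and $\|g_i\|/R\le\zeta^3$. Expanding and using Lemma 2, we obtain

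$$\frac{\mu_i}{\eta\rho}=A_i-\zeta^2N\chi_r(2,\theta_i+\xi_i)+O(W^5\zeta^3),\tag{11}$$

where $A_i$ does not depend on the slots. The remainder is $o(\zeta^2)$.

Since $\xi_i\le-n/9$, the quantity $\chi_r(2,\theta_i+\xi_i)=2rm(\theta_i+\xi_i-2j)-2r^2$ falls by at least $2$ whenever $r$ increases by one. By (11), a value within $\eta\rho\zeta^2$ of $\mu_i$ therefore determines whether $r=s$. Choose $c'$ so that $n^{-c'}\le\eta\rho\zeta^2$.

Under our conditioning, the printed margins of the testing records thus translate into declarations as in Lemma 3. As $(1-1/m)^{3m}\ge1/21$ for large $m$, the conditional expected number of failures is at least $m/2100-S\lceil2T/m\rceil$. The conditioning events hold with probability at least $1/2$, and $m\ge n/9$. The theorem follows. ∎

### A.9. Proof of Theorem 5

We may assume that $k$ is even and large. Split the inputs of the given circuit $\Phi$ into halves, as in Williams (2005). Let $m=2^{k/2}$, identify $\{1,\dots,m\}$ with $\{0,1\}^{k/2}$, and draw a uniform element $r$ of this set. For $t\in\{0,1\}^m$ define

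$$\Gamma(t)=\bigvee_{i'=1}^m\Phi\Big(r\oplus\bigoplus_{i:t_i=1}i,\ i'\Big).$$

This function has a NOR circuit with $O(ms)$ gates and depth $O(s)$. The bits of $r$ enter as constants, so the size does not depend on $r$.

*The network.* Use inputs $v_0,\dots,v_m$. For each $i\ge1$, create the nodes $\max(0,4nv_i-v_0)$ and $\max(0,4nv_i-2v_0)$, and a node for their difference, which represents $t_i$. Constants are nodes with the single form $0$ or $v_0$. A NOR gate with arguments $z,z'$ is the node $\max(0,v_0-z-z')$. The output node has the top level $D=O(s)$. Take $8n\le W<16n$, with $n$ as specified next.

*The distribution.* There are three kinds of records, each described by its inner product with $u=(v,z/H)$:

- the heavy vectors of the network;
- for each node $h$, a light vector giving $v_0-\zeta^{d(h)}z_h$;
- for each $i$, a light *trigger* giving $v_i+\zeta^D(v_0/2-z_{\rm out})$.

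Give each trigger weight one and every other record a common integer weight $O(\log(ms))$. Let $n$ be the total weight, and draw $n$ records independently in proportion to the weights, with uniform labels. For a large enough common weight, with probability $0.99$ every non-trigger record appears at least twice.

Here $n\le ms^{O(1)}$. Each record has at most four nonzero coordinates and $s^{O(1)}$ bits.

*The verdicts.* On this event, Lemmas 2 and 4 apply after any one deletion. We have $1\le\gamma_0\le n$, and $\gamma_i$ is the number of remaining copies of trigger $i$. Put $t_i=1\{\gamma_i\ge1\}$.

Since $\|v^*-\gamma\|\le W^{-3}$, the node representing $t_i$ has value $v_0^*t_i$. Hence $X_{\rm out}(v^*)=v_0^*\Gamma(t)$. If $\gamma_i=0$, then $X$ is locally independent of $v_i$ at $v^*$, so (10) forces $v_i^*=0$.

Replacing $\Pi$ by $\hat u$ changes its inner product with a light vector by at most $1/H=\zeta^{D+1}$. The cases are as follows.

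- A deleted heavy record has a twin and is classified correctly.
- A deleted node record, or a trigger that has another copy, has inner product at least $1/4$ with $\Pi$ and is classified correctly.
- A trigger that occurred exactly once has inner product $\zeta^Dv_0^*(1/2-\Gamma(t))$ with $\Pi$. It is an error exactly when $\Gamma(t)=1$.

If $\Phi$ is unsatisfiable, then $\widehat{\mathcal E}=0$.

Suppose instead that $\Phi(i_1,i_2)=1$. Let $i^*$ be the exclusive-or of $i_1$, $r$ and the indices of all distinct triggers in the sample. It is uniform and independent of the trigger counts. So trigger $i^*$ occurs exactly once with probability $(1-1/n)^{n-1}\ge1/e$. In that case its deletion gives $\Gamma(t)=1$.

The assumed algorithm therefore reports a nonzero error with probability above $0.25$ when $\Phi$ is satisfiable, and at most $0.11$ otherwise. A constant number of repetitions decides satisfiability in time $m^{2-\varepsilon}s^{O(1)}$. ∎
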